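\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{When Does DQN Learn?\\ \large Global Convergence under Realizability and a Sharp Stepsize Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DQN can settle on a bad policy even when its features represent the optimal action-value function $Q^*$ exactly. This suggests that realizability is too weak an assumption on the features. We prove that it is enough. Take unmodified linear DQN, with $\epsilon$-greedy exploration, a finite replay buffer and a periodic target network, on a communicating MDP, and let the greedy action have probability greater than $\gamma^2$. If the MDP is deterministic and the stepsizes decay so slowly that $\limsup_n\alpha_n\log n=\infty$, then the iterates converge to $Q^*$ almost surely from every initial point. The threshold is sharp: for the usual values of $\gamma$ and $\epsilon$, every faster schedule can leave DQN at the worst policy forever. With a small constant stepsize $\alpha$, learning takes time $e^{O(1/\alpha)}$, which cannot be improved, and convergence extends to sufficiently wide neural networks. For stochastic MDPs, a small change to the exploration, with the update left intact, gives almost sure convergence to $Q^*$. When $Q^*$ is not representable, it gives an asymptotic error proportional to the approximation error.
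\end{abstract}

\section{Introduction}

The Deep Q-Network (DQN) algorithm \cite{mnih} combines Q-learning \cite{watkins} with a function approximator, $\epsilon$-greedy exploration, experience replay and a target network. It often works, yet the theory mostly explains how it fails. Gopalan and Thoppe \cite{gt} asked whether DQN improves its policy monotonically, whether it reaches a locally optimal policy, and whether it at least ends better than it began. For linear features, they described the limit sets through a Differential Inclusion (DI) and answered no three times.

In one of their examples, $Q^*$ lies in the span of the features. The DI nevertheless has spurious attractors, or \emph{traps}, and a run that starts with the optimal policy can finish in one. Mehta and Meyn \cite{mm} later gave an analytical example in which $Q^*$ is representable and the projected Bellman equation has two solutions. They concluded that convergence requires much more structure.

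This leaves a basic question. \emph{If the approximator can represent $Q^*$, can DQN be run so that it is certain to find $Q^*$?} We show that it can, with no Bellman completeness and no restriction on the geometry of the features.

The reason has three parts. First, $\epsilon$-greedy behavior reduces the parameter error on average unless that error is comparable to one of the finitely many action gaps. Second, whatever the error is, some other behavior reduces it: favor the action whose value is currently most wrong. The agent does not know this action, but its random exploration occasionally imitates that behavior. Third, in a deterministic environment every temporal-difference error vanishes at $Q^*$. The fluctuations that free the iterates from a trap therefore die out at the solution. Square-summable stepsizes suppress these fluctuations too early, and the DI does not record them.

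\medskip
\noindent\textbf{Key contributions}: We analyze DQN on a single trajectory, with an actual replay buffer and target network, and with no projection or regularization.
\begin{enumerate}
\item \emph{Global convergence and its exact threshold.} On deterministic MDPs with representable $Q^*$, linear DQN converges to $Q^*$ almost surely (a.s.) if $\limsup_n\alpha_n\log n=\infty$. For the usual values of $\gamma$ and $\epsilon$, this condition is also necessary (Theorem~\ref{t:main}). In this setting the second and third questions of \cite{gt} thus have positive answers, since the final policy is globally optimal.

\item \emph{Constant stepsizes and neural networks.} We give a finite-time bound that allows approximation error and random transitions (Theorem~\ref{t:const}). We deduce that DQN with a sufficiently wide network finds $Q^*$ with high probability on any communicating deterministic MDP (Theorem~\ref{t:wide}).

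\item \emph{Stochastic environments.} Here no stepsize schedule of the above kind guarantees a.s.\ convergence. It suffices, however, that the agent occasionally follow a random feature direction for a while. This restores convergence to $Q^*$. Without realizability, it bounds the asymptotic error by a constant times the approximation error (Theorem~\ref{t:probe}), as Tsitsiklis and Van Roy \cite{tvr} did for policy evaluation.
\end{enumerate}
These results concern what DQN eventually learns. Their constants are exponentially large, and we show that the exponential dependence on $1/\alpha$ is real.

\medskip
\noindent\textbf{Related work}: Divergence, chattering and poor fixed points are documented in \cite{baird,gordon,young,gt,limlee,mm}, and Sutton \cite{sutton} asked what can be guaranteed about a chattering solution. Standard convergence theorems for linear Q-learning \cite{melo,chen} fix a behavior policy and assume an inequality such as $\gamma^2\bE\max_a(\phi(s,a)^Tx)^2<\bE(\phi(s,a)^Tx)^2$ for \emph{all} $x\neq0$. Our drift computation descends from theirs, but we need the inequality for only one $x$ at a time, under a behavior that depends on $x$. For general features, Meyn \cite{meyn} and Liu, Xie and Zhang \cite{lxz} prove that nearly greedy softmax exploration makes the iterates approach a bounded set. Their results do not identify a limit.

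Analyses of neural Q-learning assume completeness \cite{fan}, an inequality of the above type \cite{xugu}, or initialization near the solution \cite{zhang}. For deterministic systems, realizability is known to suffice for algorithms designed for the purpose \cite{wvr,du}. For general MDPs, it does not permit polynomial sample complexity \cite{weisz}. We know of no earlier global convergence theorem for unmodified Q-learning that asks only realizability and linear independence of the features.

Several ingredients have precedents. Logarithmic schedules come from simulated annealing \cite{hajek,kushner}, and $\alpha_n=o(1/\log n)$ is the classical range in which a stochastic approximation with bounded noise tracks its mean dynamics \cite{benaim}. Noise that vanishes at the solution is used for stochastic gradient descent in \cite{woj}. Concave rescaling of a distance is a standard device for diffusions \cite{eberle}. Temporally persistent exploration appears in \cite{osband,plappert,dabney}, where its purpose is to reach more states. The passage to wide networks follows the lazy-training approach \cite{jacot,chizat}.

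\section{Preliminaries}

We first describe DQN and our assumptions, and then the exploration variant used for stochastic MDPs.

\subsection{DQN with $\epsilon$-greedy Exploration}

Let $(\cS,\cA,\gamma,P,r)$ be a finite MDP with $m=|\cA|\ge2$ actions, discount factor $\gamma\in(0,1)$ and rewards $r(s,a,s')$. Let $Q_\theta$ be a parametrized action-value function, and put $V_\theta(s)=\max_aQ_\theta(s,a)$ and $V^*(s)=\max_aQ^*(s,a)$. Fix $\epsilon\in(0,1)$, a buffer length $B\ge1$ and a target period $K\ge1$. Stepsizes $(\alpha_n)$ are always deterministic, positive and nonincreasing.

At time $n\ge0$, the agent is in state $s_n$. With probability $1-\epsilon$ its action $a_n$ is a maximizer of $Q_{\theta_n}(s_n,\cdot)$, with ties broken by a fixed rule. Otherwise $a_n$ is uniform. The agent observes $s_{n+1}$ and $r_n=r(s_n,a_n,s_{n+1})$. It then draws a minibatch $I_n$ of any fixed size uniformly from $\{n-B+1,\dots,n\}$, using fresh randomness, and sets
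\begin{equation}\label{e:dqn}
\theta_{n+1}=\theta_n+\alpha_n\avg_{i\in I_n}\big[r_i+\gamma V_{\theta_n^-}(s_{i+1})-Q_{\theta_n}(s_i,a_i)\big]\nabla Q_{\theta_n}(s_i,a_i),
\qquad \theta_n^-=\theta_{K\lfloor n/K\rfloor}.
\end{equation}
Negative indices refer to an arbitrary fixed warm-up trajectory of the MDP. The case $B=K=1$ is ordinary Q-learning.

\emph{Linear DQN} has $Q_\theta(s,a)=\phi(s,a)^T\theta$ with $\theta\in\bR^d$. We normalize $\|\phi(s,a)\|\le1$ in the Euclidean norm, write $\Phi$ for the feature matrix, and put $\phi_i=\phi(s_i,a_i)$. Our assumptions are as follows.
\begin{enumerate}
\item[$\cB_1$.] The MDP is communicating: the uniformly random policy induces an irreducible chain.
\item[$\cB_2$.] $\Phi$ has full column rank.
\item[$\cB_3$.] The probability $p=1-\epsilon+\epsilon/m$ of the greedy action exceeds $\gamma^2$.
\end{enumerate}
Assumption $\cB_3$ involves neither the transitions nor the features. It holds whenever $\epsilon\le1-\gamma^2$, and it holds in all the experiments of \cite{gt}.

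Let $\theta_*$ minimize $\|\Phi\theta-Q^*\|_\infty$. Define the approximation error and the Bellman noise by
\[
\eta=\|\Phi\theta_*-Q^*\|_\infty,\qquad
\sigma=\max_{P(s'|s,a)>0}\big|r(s,a,s')+\gamma V^*(s')-Q^*(s,a)\big|.
\]
\emph{Realizability} means $\eta=0$. By the Bellman equation, every deterministic MDP has $\sigma=0$. We call a constant \emph{structural} if it depends only on $(P,\Phi,\gamma,\epsilon,B,K)$. Such a constant is independent of the rewards, the stepsizes and $\theta_0$.

\subsection{Action Rules and Probing}

Let $\cF_n$ denote the history up to and including $s_n$ and $\theta_n$, and write $\bE_n$ and $\bP_n$ for conditioning on it. A \emph{rule} uses the history to name a \emph{favored action} $f_n$. It plays $f_n$ with probability $1-\epsilon$ and a uniform action otherwise. DQN uses the \emph{greedy rule}. For a unit vector $z\in\bR^d$, the \emph{$z$-rule} favors a maximizer of $|\phi(s_n,a)^Tz|$.

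\emph{DQN with probing} has parameters $\rho_k\in(0,1)$ and divides time into epochs. Put $n_0=0$, and let $n_{k+1}$ be the first multiple of $K$ for which $\sum_{j=n_k}^{n_{k+1}-1}\alpha_j\ge\rho_k$. With probability $\rho_k$, independently of the past, the agent draws $z$ uniformly from the unit sphere and uses the $z$-rule throughout epoch $k$. Otherwise it uses the greedy rule. The update \eqref{e:dqn} is unchanged.

\section{Key Contributions: A Lyapunov Framework and Its Application to DQN}
\label{s:results}

We outline the framework, carry it out, and state the resulting theorems. Proofs are in Sections~\ref{s:proofs} and \ref{s:examples}.

\subsection{The Framework}

\begin{enumerate}
\item \emph{Cut time into blocks.} A block should be long compared with the buffer, but short enough that the parameter moves little.
\item \emph{Find behaviors that reduce the error over a block.} The greedy rule does so at all but finitely many scales of the error. A suitable $z$-rule does so at every scale.
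\item \emph{Rescale the error.} We apply a function that is strongly concave at the exceptional scales, so that a rare decrease outweighs a typical increase.
\end{enumerate}

\subsection{Analysis of Linear DQN}

Assume $\cB_1$--$\cB_3$ throughout this subsection.

\subsubsection{Step 1 (blocks)}

Put $x_j=\theta_j-\theta_*$, $x_j^-=\theta_j^--\theta_*$ and $D_x(s)=V_{\theta_*+x}(s)-V_{\theta_*}(s)$. Then
\begin{equation}\label{e:lip}
|D_x(s)|\le\max_a|\phi(s,a)^Tx|\le\|x\|,\qquad |D_x(s)-D_y(s)|\le\|x-y\|.
\end{equation}
The update becomes
\begin{equation}\label{e:rec}
x_{j+1}=x_j+\alpha_j\avg_{i\in I_j}\phi_i\big[\gamma D_{x_j^-}(s_{i+1})-\phi_i^Tx_j\big]+w_j,
\end{equation}
where
\begin{equation}\label{e:w}
w_j=\alpha_j\avg_{i\in I_j}\phi_i\big[r_i+\gamma V_{\theta_*}(s_{i+1})-Q_{\theta_*}(s_i,a_i)\big].
\end{equation}
Neural networks will require a different $w_j$. Except in Lemma~\ref{l:noise}, we therefore allow $w_j$ to be any function of the states, actions and minibatches observed through step $j$.

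\begin{lemma}\label{l:excite}
There are structural constants $\ell\in\mathbb N$ and $\mu\in(0,1]$ such that, under every rule,
$\sum_{i=n}^{n+\ell-1}\bE_n(\phi_i^Tx)^2\ge\ell\mu\|x\|^2$ for all $n\ge0$ and $x\in\bR^d$.
\end{lemma}

Fix the structural constants
\[
\beta=\gamma/\sqrt p<1,\qquad c=(1-\beta)\mu,\qquad \tau=c/100.
\]
For a block of times $[n,n')$, write $x=x_n$, $u=\|x_n\|^2$, $u'=\|x_{n'}\|^2$, and
\[
h=\sum_{j=n}^{n'-1}\alpha_j,\qquad
M=\max_{n\le t\le n'}\|x_t-x\|,\qquad
N=\max_{n\le t\le n'}\Big\|\sum_{j=n}^{t-1}w_j\Big\|.
\]
When a single block is under discussion, sums without limits run over it. The block is \emph{admissible} if
\begin{equation}\label{e:adm}
K\text{ divides }n,\qquad h\le\tau,\qquad(\ell+4B+1)\alpha_n\le\tau h.
\end{equation}
An $\cF_n$-measurable number $\nu\ge0$ is a \emph{noise level} for the block if $\bE_nN^2\le h^2\nu^2$ under every rule.

\begin{lemma}\label{l:noise}
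For $w_j$ as in \eqref{e:w}, the number $\nu=2\eta+6B\sigma h^{-1}(\sum\alpha_j^2)^{1/2}$ is a noise level.
\end{lemma}

\subsubsection{Step 2 (behaviors that reduce the error)}

The harmful case is an error in the bootstrapped value that exceeds the error of the action being corrected. We measure the excess by
\[
\zeta_i=\big(|D_x(s_i)|-|\phi(s_i,f_i)^Tx|\big)_+,
\]
and call a rule \emph{aligned} on the block if $\bE_n\sum\alpha_i\zeta_i\le7\tau h\|x\|$.

\begin{lemma}\label{l:block}
Consider an admissible block with noise level $\nu$, and let $Y=\max\{\|x\|,\nu/\tau\}$.
\begin{enumerate}
\item[(a)] Under every rule, $M\le2N+4h\|x\|$, $\bE_nM^2\le9h^2Y^2$ and $\bE_n(u'-u)_+\le7hY^2$.
\item[(b)] If $x\ne0$ and $\nu\le\tau\|x\|$, then under every aligned rule
\[
\bE_nu'\le(1-1.6\,ch)u,\qquad \bP_n\{u'\le(1-ch)u\}\ge c^2/100.
\]
\end{enumerate}
\end{lemma}

Let $G$ be the set of positive values taken by the gaps $\Delta(s,a)=V_{\theta_*}(s)-Q_{\theta_*}(s,a)$. Call $u>0$ \emph{critical} if $\tau\sqrt u<g\le4\sqrt u$ for some $g\in G$. As $G$ is finite, we can fix $\bar u>0$ such that no $u<\bar u$ is critical.

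\begin{lemma}\label{l:align}
Consider an admissible block with $x\ne0$ and noise level $\nu\le\tau\|x\|$.
\begin{enumerate}
\item[(a)] The $z$-rule is aligned if $\big\|z-x/\|x\|\big\|\le\tau$.
\item[(b)] The greedy rule is aligned if $u$ is not critical.
\end{enumerate}
\end{lemma}

\subsubsection{Step 3 (the Lyapunov function)}

Let $\Omega=\bigcup_{g\in G}[g^2/32,\,g^2/\tau^2]$. Then $\int_\Omega dt/t\le\Lambda$, where $\Lambda=|\cS|\,m\log(32/\tau^2)$ is structural. Given $h_*\in(0,\tau]$ and $q\in(0,1]$, define
\begin{equation}\label{e:psi}
\lambda=\frac{2}{ch_*}\log\frac{16}{cq},\qquad b=e^{-\lambda\Lambda},\qquad
\psi(u)=\int_0^u\exp\Big(-\lambda\int_{\Omega\cap(0,v)}\frac{dt}{t}\Big)dv.
\end{equation}
The function $\psi$ is concave and $b\le\psi'\le1$. Hence $bu\le\psi(u)\le u$.

\begin{proposition}\label{p:lyap}
Consider an admissible block with $h\ge h_*$ and noise level $\nu$. Suppose that either
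\begin{enumerate}
\item[(G)] the greedy rule is used and $q\le(\epsilon/m)^{n'-n}c^2/100$, or
\item[(P)] the block is an epoch with probing probability $\rho\le\tau$, and $q\le\rho(\tau/3)^dc^2/100$.
\end{enumerate}
Then, with the expectation including the probing draw in case (P),
\begin{align}
\bE_n\psi(u')&\le(1-cbh)\psi(u)+8h\tau^{-2}\nu^2\,\one\{\nu>\tau\|x\|\},\label{e:drift}\\
\bE_n\min\{u',\bar u\}&\le\min\{u,\bar u\}+7h\tau^{-2}\nu^2.\label{e:local}
\end{align}
\end{proposition}

\subsection{Main Results}

\begin{theorem}[\textbf{Main Result}]\label{t:main}
Suppose $\cB_3$ holds, $\alpha_n\to0$ and $\alpha_{n+1}/\alpha_n\to1$.
\begin{enumerate}
\item[(i)] Let $\limsup_n\alpha_n\log n=\infty$. For every realizable instance satisfying $\cB_1$ and $\cB_2$, and every $\theta_0$, linear DQN satisfies $\liminf_n\|Q_{\theta_n}-Q^*\|_\infty=0$ a.s. If $\sigma=0$, in particular if the MDP is deterministic, then
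\[
Q_{\theta_n}\to Q^*\quad\text{a.s.},
\]
and the greedy policy is a.s.\ optimal for all large $n$.
\item[(ii)] Let $\limsup_n\alpha_n\log n<\infty$ and $\gamma^2\ge4\epsilon/m$. For every $\delta>0$, there is a deterministic realizable instance with two states and one feature, satisfying $\cB_1$ and $\cB_2$, and a $\theta_0$ such that, with probability at least $1-\delta$, the greedy policy is a worst policy at every time.
\end{enumerate}
\end{theorem}

\begin{remark}
The schedule $\alpha_n=1/\sqrt{\log(n+3)}$ satisfies (i) and needs no knowledge of the MDP. Every square-summable schedule has $\alpha_n\log n\to0$, so there is no conflict with \cite{gt}. The range $4\epsilon/m\le\gamma^2<p$, in which the theorem is an equivalence, contains $(\gamma,\epsilon)=(0.99,0.01)$ and all the settings used in \cite{gt}.
\end{remark}

\begin{theorem}[Constant stepsize]\label{t:const}
Suppose $\cB_1$--$\cB_3$ hold. There are structural constants $\bar\alpha,C>0$ such that linear DQN with $\alpha_n\equiv\alpha\le\bar\alpha$ satisfies, for all rewards, all $\theta_0$ and all $n$,
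\[
\bE\|Q_{\theta_n}-Q^*\|_\infty^2\le\Gamma\big(e^{-n/\Gamma}\|\theta_0-\theta_*\|^2+\eta^2+\sigma^2\big),\qquad\Gamma=e^{C/\alpha}.
\]
In particular, $Q_{\theta_n}\to Q^*$ a.s.\ when $\eta=\sigma=0$.
\end{theorem}

Next, consider continuously differentiable models $Q_\theta$ indexed by a width $W$, each with a random initialization $\theta_0$. Call the family \emph{lazy} if the following hold as $W\to\infty$.
\begin{enumerate}
\item[$\cN_1$.] $Q_{\theta_0}$ is bounded in probability.
\item[$\cN_2$.] The Gram matrix of the vectors $\nabla Q_{\theta_0}(s,a)$ converges in probability to a deterministic positive definite matrix $\Theta$.
\item[$\cN_3$.] For each $R$, $\sup_{\|\theta-\theta_0\|\le R}\max_{s,a}\|\nabla Q_\theta(s,a)-\nabla Q_{\theta_0}(s,a)\|\to0$ in probability.
\end{enumerate}
These are the usual properties of smooth networks of fixed depth in the neural tangent scaling \cite{jacot,lzb}. The appendix verifies them directly for one hidden layer.

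\begin{theorem}[Wide networks]\label{t:wide}
Suppose $\cB_1$ and $\cB_3$ hold, $\sigma=0$, and the family is lazy. There is $\bar\alpha>0$ such that, for every constant stepsize $\alpha\le\bar\alpha$, the iterates \eqref{e:dqn} satisfy
\[
\lim_{W\to\infty}\bP\{Q_{\theta_n}\to Q^*\text{ as }n\to\infty\}=1.
\]
\end{theorem}

\begin{theorem}[Stochastic MDPs]\label{t:probe}
Suppose $\cB_1$--$\cB_3$ hold, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Run linear DQN with probing from any $\theta_0$, with no restriction on $\sigma$.
\begin{enumerate}
\item[(i)] If $\eta=0$, $\sum_n\alpha_n^2\log(n+3)<\infty$ and $\rho_k=1/\sqrt{\log(k+3)}$, then $Q_{\theta_n}\to Q^*$ a.s.
\item[(ii)] If $\rho_k\equiv\rho\le\tau/2$, then
\[
\limsup_n\bE\|Q_{\theta_n}-Q^*\|_\infty^2\le C_\rho\min_\theta\|\Phi\theta-Q^*\|_\infty^2,
\]
where $C_\rho$ depends only on $\rho$ and structural constants.
\end{enumerate}
\end{theorem}

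\begin{remark}
A greedy policy for $Q$ loses at most $2\|Q-Q^*\|_\infty/(1-\gamma)$ in value \cite{sy}. Thus (ii) also bounds the quality of the policies, whether or not they keep chattering.
\end{remark}

\section{Proofs}
\label{s:proofs}

We first derive the convergence theorems from Proposition~\ref{p:lyap}. We then prove that proposition and the lemmas. Theorem~\ref{t:main}(ii) is proved in Section~\ref{s:trap}.

\subsection{Proof of Main Results (Theorems~\ref{t:main}(i), \ref{t:const} and \ref{t:probe})}

For consecutive blocks $[n_k,n_{k+1})$, we attach the index $k$ to the block quantities. In particular, $u_k=\|x_{n_k}\|^2$.

\begin{lemma}\label{l:limit}
Suppose the blocks have deterministic noise levels $\nu_k$. Suppose there are $k_0$ and an infinite set of integers $J$ with the following property: Proposition~\ref{p:lyap} applies to all blocks $k_0\le k<J$ with a common pair $(h_*,q)$, depending on $J$, for which $\lambda=o(\log J)$.
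\begin{enumerate}
\item[(a)] If $\limsup_k\nu_k<\tau R$, then $\liminf_k\|x_{n_k}\|\le R$ a.s.
\item[(b)] If $\sum_k\nu_k^2<\infty$, then $x_n\to0$ a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take any $k_1\ge k_0$ beyond which $\nu_k\le\tau R$. Let $E_k$ be the event that $u_j\ge R^2$ for all $k_1\le j\le k$. On $E_k$ the indicator in \eqref{e:drift} vanishes. For $k_1\le k<J$, therefore,
\[
\bE[\psi(u_{k+1})\one_{E_{k+1}}]\le\bE[\psi(u_{k+1})\one_{E_k}]\le(1-cbh_*)\bE[\psi(u_k)\one_{E_k}].
\]
Hence
\[
bR^2\,\bP(E_J)\le e^{-cbh_*(J-k_1)}\,\bE u_{k_1}.
\]
The last expectation is finite because $u_{k_1}$ takes finitely many values. Since $1/h_*\le\lambda=o(\log J)$, both $b$ and $h_*$ are $J^{-o(1)}$. Thus $\bP(E_J)\to0$. As $k_1$ can be arbitrarily large, (a) follows.

(b) By \eqref{e:local}, the sequence $\min\{u_k,\bar u\}+7\tau^{-2}\sum_{j\ge k}h_j\nu_j^2$, $k\ge k_0$, is a nonnegative supermartingale. So $\min\{u_k,\bar u\}$ converges a.s. Part (a), applied with $R\downarrow0$, shows that the limit is zero. Also $\sum_k\bE N_k^2<\infty$, so $N_k\to0$ a.s. Lemma~\ref{l:block}(a) then gives $M_k\to0$ a.s.
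\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:main}(i)}]
Fix $R>0$. Choose a multiple $L$ of $K$ with $L>(\ell+4B+1)/\tau$ and $6B\sigma/\sqrt L<\tau R$, and put $n_k=kL$. The stepsize assumptions give $h_k\to0$ and $h_k/\alpha_{n_k}\to L$. All late blocks are therefore admissible, and Lemma~\ref{l:noise} gives $\nu_k\to6B\sigma/\sqrt L$.

Let $n\to\infty$ along a sequence with $\alpha_n\log n\to\infty$, and put $J=\lfloor n/L\rfloor$. Every block $k<J$ has $h_k\ge\alpha_n$. Case (G) applies to the admissible ones with $h_*=\alpha_n$ and the fixed number $q=(\epsilon/m)^Lc^2/100$. Then $\lambda=O(1/\alpha_n)=o(\log J)$.

Lemma~\ref{l:limit}(a) gives $\liminf_n\|x_n\|\le R$ a.s., and $R$ was arbitrary. If $\sigma=0$, then $\nu_k=0$, and Lemma~\ref{l:limit}(b) gives $x_n\to0$ a.s. Since the MDP is finite, every greedy policy for a function close enough to $Q^*$ is optimal.
\end{proof}

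\begin{proof}[\textbf{Proof of Theorem~\ref{t:const}}]
Let $L$ be the least multiple of $K$ with $L\ge(\ell+4B+1)/\tau$, and put $\bar\alpha=\tau/L$. The blocks $[kL,(k+1)L)$ are admissible and have noise level $\nu=2\eta+6B\sigma$. Use case (G) with $h_*=h=L\alpha$ and $q=(\epsilon/m)^Lc^2/100$. Then $b=e^{-C_1/\alpha}$ for a structural $C_1$. Iterating \eqref{e:drift} gives
\begin{equation}\label{e:iterate}
b\,\bE u_k\le\bE\psi(u_k)\le e^{-cbL\alpha k}u_0+\frac{8\nu^2}{cb\tau^2}.
\end{equation}
For a time $t$ in block $k$, Lemma~\ref{l:block}(a) and $h\le\tau$ give
\begin{equation}\label{e:inside}
\bE\|x_t\|^2\le2\bE u_k+2\bE M_k^2\le3\bE u_k+18\nu^2.
\end{equation}
Since $\|Q_{\theta_t}-Q^*\|_\infty\le\|x_t\|+\eta$, the bound follows for a large enough structural $C$. When $\eta=\sigma=0$, the bound is summable in $n$, which yields a.s.\ convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:probe}}]
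Use the epochs as blocks. By construction, $\rho_k\le h_k\le\rho_k+K\alpha_{n_k}$ and $n_k\ge k$.

(i) Monotonicity and square summability give $\alpha_{n_k}\le\alpha_k=O(k^{-1/2})=o(\rho_k)$. All late epochs are thus admissible and have $\rho_k\le\tau$. For those with $k<J$, case (P) applies with $h_*=\rho_J$ and $q=\rho_J(\tau/3)^dc^2/100$. Then
\[
\lambda=O(\sqrt{\log J}\,\log\log J)=o(\log J).
\]
For $j$ in epoch $k$, we have $h_k^{-2}\le\log(j+3)$. Lemma~\ref{l:noise} therefore gives
\[
\sum_k\nu_k^2\le36B^2\sigma^2\sum_j\alpha_j^2\log(j+3)<\infty,
\]
and Lemma~\ref{l:limit}(b) applies.

(ii) All late epochs are again admissible. Use case (P) with $h_*=\rho$ and $q=\rho(\tau/3)^dc^2/100$, so that $b$ does not depend on the stepsizes. Over epoch $k$ we have $h_k^{-2}\sum\alpha_j^2\le\alpha_{n_k}/\rho$, and hence $\nu_k\to2\eta$. Iterating \eqref{e:drift} gives $\limsup_k\bE\psi(u_k)\le32\eta^2/(cb\tau^2)$. The claim follows from $bu\le\psi(u)$ and \eqref{e:inside}.
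\end{proof}

\subsection{Proof for Wide Networks (Theorem~\ref{t:wide})}

\begin{proof}
Rescaling the parameters, which rescales $\alpha$ by a constant, we may assume that the diagonal entries of $\Theta$ are at most $1$. The matrix $\Phi=\Theta^{1/2}$ is invertible and has rows of norm at most $1$. Take $\bar\alpha$ and the blocks from the proof of Theorem~\ref{t:const} for these features. Define
\[
x_j=\Phi^{-1}(Q_{\theta_j}-Q^*),\qquad x_j^-=x_{K\lfloor j/K\rfloor},\qquad y_j=\|x_j\|+\|x_j^-\|.
\]
The network's action values are exactly those of the linear model with error $x_j$. Since $\sigma=0$, each temporal-difference error at step $j$ equals $\gamma D_{x_j^-}(s_{i+1})-\phi_i^Tx_j$ and has magnitude at most $y_j$.

Fix $\delta>0$. By $\cN_1$, there is $X$ with $\bP\{\|x_0\|>X\}\le\delta$ for all large $W$. Let $R$ be a radius to be chosen below, and let $\mathcal J_\theta$ denote the Jacobian of $\theta\mapsto Q_\theta$. By $\cN_2$ and $\cN_3$, for large $W$ the following holds with probability at least $1-\delta$. For all $(s,a)$ and all $\theta,\theta'$ within distance $R$ of $\theta_0$,
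\begin{equation}\label{e:lazy}
\|\nabla Q_\theta(s,a)\|\le2,\qquad\|\Phi^{-1}\mathcal J_{\theta'}\nabla Q_\theta(s,a)-\phi(s,a)\|\le\tau/4.
\end{equation}
Condition on an initialization satisfying \eqref{e:lazy} and $\|x_0\|\le X$.

Let $T$ be the first $j$ with $2\alpha\sum_{i=0}^jy_i>R$. By induction, for $j<T$ the segment from $\theta_j$ to $\theta_{j+1}$ stays within distance $R$ of $\theta_0$. Integrating the Jacobian along this segment shows that \eqref{e:rec} holds with $\|w_j\|\le\alpha\tau y_j/4$. From time $T$ onward, continue \eqref{e:rec} with $w_j=0$ and the greedy rule. This defines an auxiliary process that agrees with DQN through time $T$.

On each block of the auxiliary process, whatever actions are taken, $N\le\tau h(\|x\|+M)/2$. Together with $M\le2N+4h\|x\|$, this gives $M\le\|x\|$ and then $N\le\tau h\|x\|$. Thus $\nu=\tau\|x\|$ is a noise level, and the additive term in \eqref{e:drift} vanishes. As in \eqref{e:iterate}, we obtain $\bE u_k\le b^{-1}e^{-cbL\alpha k}X^2$.

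Consequently, $\bE\sum_jy_j\le C_2X$, with $C_2$ independent of $R$ and $W$. Choose $R=2\alpha C_2X/\delta$. Markov's inequality gives $\bP\{T<\infty\}\le\delta$. On $\{T=\infty\}$ the two processes coincide and $x_j\to0$. Hence DQN converges to $Q^*$ with probability at least $1-3\delta$ for all large $W$.
\end{proof}

\subsection{Proof of the Lyapunov Inequalities (Proposition~\ref{p:lyap})}

\begin{proof}
First suppose $\nu>\tau\|x\|$. Lemma~\ref{l:block}(a) gives $\bE_n(u'-u)_+\le7h\nu^2/\tau^2$. Both claims follow, because $\psi$ and $\min\{\cdot,\bar u\}$ are nondecreasing and $1$-Lipschitz, and $cbh\psi(u)\le h\nu^2/\tau^2$. If $x=0$ and $\nu=0$, then $u'=0$ a.s. So assume $x\ne0$ and $\nu\le\tau\|x\|$.

\smallskip
\noindent\textbf{Case 1}: $u$ is not critical. The greedy rule is aligned by Lemma~\ref{l:align}(b). Put $\rho=0$ in case (G). Applying Lemma~\ref{l:block}(b) to the greedy rule and Lemma~\ref{l:block}(a) to the $z$-rules gives
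\begin{equation}\label{e:good}
\bE_nu'-u\le-1.6(1-\rho)chu+7\rho hu\le-chu.
\end{equation}
By concavity, $\bE_n\psi(u')\le\psi(u)-chu\psi'(u)\le(1-cbh)\psi(u)$. Inequality \eqref{e:good} also proves \eqref{e:local} for $u<\bar u$. For $u\ge\bar u$, critical or not, \eqref{e:local} is trivial.

\smallskip
\noindent\textbf{Case 2}: $u$ is critical. Let $E=\{u'\le(1-ch)u\}$. We claim that $\bP_n(E)\ge q$.

In case (G), compare the greedy rule with the $z$-rule for $z=x/\|x\|$. Under the latter, $E$ has probability at least $c^2/100$, by Lemmas~\ref{l:align}(a) and \ref{l:block}(b). The event $E$ is determined by the sequence of actions, states and minibatches in the block. The probability of such a sequence is a product in which only the action factors depend on the rule. These factors are at least $\epsilon/m$ under the greedy rule and at most $1$ under the $z$-rule. Hence $\bP_n(E)\ge(\epsilon/m)^{n'-n}c^2/100$.

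In case (P), the unit sphere is covered by at most $(3/\tau)^d$ caps of radius $\tau$, all of equal measure. So, with probability at least $\rho(\tau/3)^d$, the epoch uses a $z$-rule with $\|z-x/\|x\|\|\le\tau$. The same two lemmas prove the claim.

Since $u$ is critical, $[u/2,u]\subseteq\Omega$. Thus \eqref{e:psi} gives
\[
\psi'\big((1-ch/2)u\big)\ge e^{\lambda ch/2}\psi'(u)\ge\frac{16}{cq}\psi'(u).
\]
Integrating $\psi'$ over $[(1-ch)u,(1-ch/2)u]$ yields $\psi(u)-\psi((1-ch)u)\ge8hu\psi'(u)/q$. Monotonicity and concavity now give the pointwise bound
\[
\psi(u')-\psi(u)\le\psi'(u)(u'-u)_+-\frac{8hu\psi'(u)}{q}\one_E.
\]
By Lemma~\ref{l:block}(a), the expectation of the right side is at most $(7-8)hu\psi'(u)\le-cbh\psi(u)$.
\end{proof}

\subsection{Proofs of Technical Results (Lemmas~\ref{l:excite}--\ref{l:align})}

We repeatedly use the following bound. If $\|v_i\|\le H$ for all $i$, then for all $t>n$ and every integer $k$,
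\begin{equation}\label{e:shift}
\Big\|\sum_{j=n}^{t-1}\alpha_j(v_{j+k}-v_j)\Big\|\le2|k|\alpha_nH.
\end{equation}
It holds because the sequence $\alpha_j\one\{n\le j<t\}$ has total variation $2\alpha_n$. We write $\bar v_j=B^{-1}\sum_{k=0}^{B-1}v_{j-k}$ for an average over the buffer.

\begin{proof}[\textbf{Proof of Lemma~\ref{l:excite}}]
Put $\ell=|\cS|$, and let $P_{\min}$ be the least positive transition probability. By $\cB_1$, any state can be reached from any other in fewer than $\ell$ steps. Under every rule, each pair $(s,a)$ is therefore visited during $[n,n+\ell)$ with conditional probability at least $p_0=(\epsilon P_{\min}/m)^\ell$. The sum in the lemma is at least $p_0\|\Phi x\|^2$. Take $\mu=p_0\lambda_{\min}(\Phi^T\Phi)/\ell$. This is positive by $\cB_2$, and at most $1$ because $\|\phi_i\|\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:noise}}]
Let $v_i=\phi_i[r_i+\gamma V^*(s_{i+1})-Q^*(s_i,a_i)]$, so that $\|v_i\|\le\sigma$. Replacing the summands in \eqref{e:w} by $v_i$ changes each partial sum by at most $2\eta h$. Now write
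\[
\avg_{i\in I_j}v_i=\Big(\avg_{i\in I_j}v_i-\bar v_j\Big)+(\bar v_j-v_j)+v_j.
\]
The first and third terms are martingale differences, by uniform replay and by the Bellman equation respectively. Each has conditional second moment at most $\sigma^2$. By Doob's inequality, the maximal $\alpha$-weighted partial sum of each has $L^2$ norm at most $2\sigma(\sum\alpha_j^2)^{1/2}$. By \eqref{e:shift}, the middle term contributes at most $2B\sigma\alpha_n$. The lemma follows from $4+2B\le6B$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:block}}]
(a) Since $K$ divides $n$, every target parameter used in the block is an iterate from the block. Hence \eqref{e:lip} and \eqref{e:rec} give $M\le N+2h(\|x\|+M)$. As $h\le\tau\le1/100$, we get $M\le(N+2h\|x\|)/0.98$, which implies the first two bounds. The third follows from $u'-u\le2\|x\|M+M^2$.

(b) Here $Y=\|x\|$. Freeze the parameter at the start of the block by defining
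\[
e_i=\phi_i^Tx,\qquad D_i=D_x(s_i),\qquad U=\sum_j\alpha_j\avg_{i\in I_j}\phi_i(\gamma D_{i+1}-e_i).
\]
By \eqref{e:lip}, $\|x_{n'}-x-U\|\le N+2hM$. Using (a), we obtain
\begin{equation}\label{e:freeze}
\bE_n(u'-u)\le2\bE_nx^TU+2\|x\|\,\bE_n(N+2hM)+\bE_nM^2\le2\bE_nx^TU+23\tau hu.
\end{equation}
We have $|e_i(\gamma D_{i+1}-e_i)|\le2u$. Averaging over the minibatches and applying \eqref{e:shift} gives
\[
\bE_nx^TU\le\bE_n\sum\alpha_i(\gamma e_iD_{i+1}-e_i^2)+4B\alpha_nu.
\]
Next, $\gamma e_iD_{i+1}\le\frac\beta2(e_i^2+pD_{i+1}^2)$, and \eqref{e:shift} gives $\sum\alpha_iD_{i+1}^2\le\sum\alpha_iD_i^2+2\alpha_nu$. Both $|D_i|$ and $|\phi(s_i,f_i)^Tx|$ are at most $\|x\|$, and $f_i$ is played with probability $p$. Therefore
\[
pD_i^2\le p\big(\phi(s_i,f_i)^Tx\big)^2+2\|x\|\zeta_i\le\bE_ie_i^2+2\|x\|\zeta_i.
\]
Combining these estimates yields
\begin{equation}\label{e:core}
\bE_nx^TU\le-(1-\beta)\bE_n\sum\alpha_ie_i^2+(4B+1)\alpha_nu+\|x\|\,\bE_n\sum\alpha_i\zeta_i.
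\end{equation}

Split the block into windows of length $\ell$, the last of which may be incomplete. In each full window, $\ell$ times the smallest stepsize is at least the total stepsize of the next window. Lemma~\ref{l:excite} thus gives $\bE_n\sum\alpha_ie_i^2\ge\mu u(h-\ell\alpha_n)$. By \eqref{e:adm} and alignment, the right side of \eqref{e:core} is at most $-chu+8\tau hu$. Substituting into \eqref{e:freeze},
\[
\bE_n(u'-u)\le-2chu+39\tau hu\le-1.6\,chu.
\]
Finally, $u-u'\le2\|x\|M$. With $E=\{u-u'\ge chu\}$, the Cauchy--Schwarz inequality gives
\[
1.6\,chu\le\bE_n(u-u')\le chu+6hu\sqrt{\bP_n(E)}.
\]
Hence $\bP_n(E)\ge c^2/100$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:align}}]
(a) By \eqref{e:lip} and the choice of $f_i$,
\[
|D_x(s_i)|\le\|x\|\big(|\phi(s_i,f_i)^Tz|+\tau\big)\le|\phi(s_i,f_i)^Tx|+2\tau\|x\|.
\]
Thus $\zeta_i\le2\tau\|x\|$.

(b) For the greedy action, $D_{x_i}(s_i)=\phi(s_i,f_i)^Tx_i-\Delta(s_i,f_i)$. In particular, $\Delta(s_i,f_i)\le2\|x_i\|$. If $M\le\|x\|$, this gap is at most $4\|x\|$. Since $u$ is not critical, it is then at most $\tau\|x\|$. Replacing $x_i$ by $x$ with the help of \eqref{e:lip} gives
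\[
\zeta_i\le\tau\|x\|+2M.
\]
The same bound holds if $M>\|x\|$, because $\zeta_i\le\|x\|$. Lemma~\ref{l:block}(a) now gives $\bE_n\sum\alpha_i\zeta_i\le h(\tau+6h)\|x\|\le7\tau h\|x\|$.
\end{proof}

\section{Illustrations}
\label{s:examples}

Two examples show the limits of the convergence results.

\subsection{A Trap and Its Lifetime}
\label{s:trap}

Let $\gamma^2\ge4\epsilon/m$. Consider two states that alternate regardless of the action, and distinguish one action $a^*$. Put
\[
r(1,a)=-\gamma/2,\qquad r(2,a)=\one\{a=a^*\}-\gamma^2/2.
\]
The Bellman equation gives $Q^*(1,a)=\gamma/2$ and $Q^*(2,a)=\one\{a=a^*\}$. Take the single feature $\phi=\omega Q^*$, where $\omega\in(0,1]$. Write $\vartheta_n=\omega\theta_n$ and $\tilde\alpha_n=\omega^2\alpha_n$. Then $(\vartheta_n)$ is linear DQN with feature $Q^*$ and stepsizes $(\tilde\alpha_n)$. While $\vartheta_n<0$, the greedy policy avoids $a^*$ in state $2$, so it is a worst policy.

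\begin{proposition}\label{p:trap}
Let $\kappa=\gamma^4/256$, $\vartheta_0=-1$ and $\tilde\alpha_0\le\kappa/(16(K+B))$. Let $T$ be the first time at which $\vartheta_T\ge0$. Then, for every $t$,
\[
\bP\{T\le t\}\le\sum_{n<t}\exp\Big(-\frac{\kappa^2}{2\tilde\alpha_n}\Big).
\]
\end{proposition}

\begin{proof}
Suppose $T<\infty$, and let $n<T$ be the last time with $\vartheta_n\le-\kappa$. We first check that $|\vartheta_j|,|\vartheta_j^-|\le2\kappa$ for $n\le j<T$. Over the target period containing step $j$, including its endpoint, the largest deviation $M$ from $\vartheta_j^-$ satisfies $M\le K\tilde\alpha_0(1+2|\vartheta_j^-|+M)$. Hence $M\le\kappa(1+|\vartheta_j^-|)/4$. The interval spanned by the iterates of this period meets $[-\kappa,0]$, so $|\vartheta_j^-|\le\kappa+M$. These two inequalities give $|\vartheta_j^-|\le1$, then $M\le\kappa/2$, and then the claim.

Put $v_i=Q^*(s_i,a_i)r_i\in[-1,1]$. It follows that
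\begin{equation}\label{e:climb}
\kappa\le\vartheta_T-\vartheta_n\le\sum_{j=n}^{T-1}\tilde\alpha_j\Big(\avg_{i\in I_j}v_i+4\kappa\Big).
\end{equation}
For $j<T$, the mean $\bE_jv_j$ equals $-\gamma^2/4$ in state $1$ and $(\epsilon/m)(1-\gamma^2/2)$ in state $2$. The average of these two numbers is at most $-\gamma^4/16=-16\kappa$.

Define the martingale differences $Z_j=\avg_{i\in I_j}v_i-\bar v_j+v_j-\bE_jv_j$, which satisfy $|Z_j|\le4$. Apply \eqref{e:shift} to the buffer averages and to the two alternating means. The resulting errors total at most $(2B+1)\tilde\alpha_n\le\kappa/2$. Thus \eqref{e:climb} implies
\[
\sum_{j=n}^{T-1}\tilde\alpha_j(Z_j-12\kappa)\ge\kappa/2.
\]
Now fix a deterministic $n$. By Hoeffding's lemma and $\tilde\alpha_j\le\tilde\alpha_n$, the process
\[
\exp\Big(\frac{\kappa}{\tilde\alpha_n}\sum_{j=n}^{k-1}\tilde\alpha_j(Z_j-12\kappa)\Big),\qquad k\ge n,
\]
is a supermartingale starting at $1$. It ever reaches $\exp(\kappa^2/(2\tilde\alpha_n))$ with probability at most $\exp(-\kappa^2/(2\tilde\alpha_n))$. A union bound over $n<t$ finishes the proof.
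\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:main}(ii)}]
There is $A$ with $\alpha_n\le A/\log(n+2)$ for all $n$. For small $\omega$, Proposition~\ref{p:trap} gives
\[
\bP\{T<\infty\}\le\sum_{n\ge0}(n+2)^{-\kappa^2/(2A\omega^2)}.
\]
This tends to zero as $\omega\to0$.
\end{proof}

With $\omega=1$ and a small constant stepsize $\alpha$, the same example keeps a worst policy for $\lfloor\frac12e^{\kappa^2/(2\alpha)}\rfloor$ steps with probability at least $1/2$. The order $\log\Gamma=O(1/\alpha)$ in Theorem~\ref{t:const} is therefore optimal.

\subsection{Why Stochastic MDPs Need More Than a Stepsize Schedule}

Take two states, let the next state be uniform regardless of the action, and let the reward be $+1$ or $-1$ according to the next state. Use the feature $\phi\equiv1$. Then $Q^*=0$ is representable.

Suppose $\alpha_n\log n\to\infty$ along a subsequence. For $n$ in that subsequence, $[n/2,n]$ contains $n^{1-o(1)}$ disjoint stretches of length $B+\lceil1/\alpha_n\rceil=o(\log n)$. Independently, each has only positive rewards with probability $n^{-o(1)}$. The probability that at least one does tends to $1$, so such stretches occur infinitely often a.s. If $\theta_n$ tended to zero, it would rise by at least $1/2$ during each late stretch, which is a contradiction. Hence, a.s., the iterates do not converge to $Q^*$.

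Together with Theorem~\ref{t:main}(ii), this shows that when $\gamma^2\ge4\epsilon/m$, no schedule covered by that theorem gives a.s.\ convergence on all realizable stochastic MDPs. Probing succeeds because the chance of a corrective epoch does not depend on the stepsize, while the transition noise shrinks with it.

\section{Discussion and Future Directions}

Under realizability, a trap of the limiting DI depends on how the data are sampled, whereas $Q^*$ is at rest under every sampling distribution. DQN therefore finds $Q^*$ if its sampling keeps fluctuating while the transition noise is absent or averaged away. In deterministic environments, ordinary $\epsilon$-greedy exploration does this when the stepsize is small and constant, or decays more slowly than $1/\log n$. In stochastic environments, probing does it.

Our results do not show that DQN is efficient. The constants $\Gamma$ and $C_\rho$ are exponentially large, so the approximation bounds are informative only for very small $\eta$. The width in Theorem~\ref{t:wide} depends on the MDP and on $\alpha$, and that theorem does not cover feature learning or adaptive optimizers. Two natural next questions are whether a data-driven choice of the probe can shorten the escape from traps on structured problems, and whether the same mechanism works for networks of moderate width.

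\appendix
\section{Appendix: A Lazy Family}

Give the states distinct observation vectors $o_s$, for instance one-hot vectors, and let
\[
Q_\theta(s,a)=W^{-1/2}\sum_{j=1}^Wv_{aj}\tanh(u_j^To_s+b_j).
\]
All the parameters $v_{aj},u_j,b_j$ are trained, starting from independent standard Gaussians. The initial outputs have variance at most $1$, which gives $\cN_1$.

By the law of large numbers, the Gram matrix converges to a deterministic $\Theta$. The derivatives in $v$ show that $\Theta$ dominates the block-diagonal matrix with one block $\big(\bE[\tanh(u^To_s+b)\tanh(u^To_{s'}+b)]\big)_{s,s'}$ per action. If $(c_s)$ is a null vector of this block, then $\sum_sc_s\tanh(u^To_s+b)=0$ for all $u$ and $b$. Choose $u$ so that the numbers $u^To_s$ are distinct. As meromorphic functions of $b$, the functions $\tanh(u^To_s+b)$ then have disjoint sets of poles, so every $c_s$ is zero. This proves $\cN_2$.

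Finally, $\tanh$ has bounded first and second derivatives. Within distance $R$ of $\theta_0$, each gradient therefore changes by at most $CR(1+\max_{a,j}|v_{aj}|)/\sqrt W$. Here the maximum is taken at initialization and $C$ depends only on the observations. This tends to zero in probability, which proves $\cN_3$.

\end{document}
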